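# COMPLETE THE SQUARE THEN TELESCOPE: A SHORT CONVERGENCE PROOF FOR DAG-ADAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DAG-Adam is a decentralized method that runs Adam on a consensus-penalized loss. Its non-convex convergence theorem was proved, without momentum, by estimating the correlation between the adaptive scaling and the gradient noise. In this paper, we give a shorter proof that needs no such estimate. We complete one square in the norm defined by the adaptive scaling, apply convexity once, and sum along the sample path. This yields both conclusions of the theorem under weaker parameter conditions. The same lines cover the momentum-free case and every momentum $\beta_1<\sqrt{\beta_2}$. A separate example shows that the theorem is false if the momentum is left unrestricted.

## 1 INTRODUCTION

Decentralized training lets each computing node exchange its model with a few neighbors instead of the whole network. Combining it with Adam (Kingma & Ba, 2014) is delicate, because nodes with different data learn different scalings. The paper *Communicate Then Adapt*, cited below as [CTA], addresses this with DAG-Adam, which adds a consensus term to the gradient before any scaling. Its main result, Theorem 1 of [CTA], bounds the resulting augmented gradient and the gradient at the network average.

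The proof in [CTA] treats $\beta_1=0$, and most of it is spent decoupling the scaling from the current sample. This paper shows that the theorem does not require that work. Our contributions are as follows:

- We prove the theorem from one deterministic inequality (Lemma 1) and a pointwise consensus bound (Lemma 2). The only outside tools are the quadratic upper bound for smooth functions and elementary norm inequalities.

- We drop two hypotheses, the upper bounds on $1-\beta_2$ and on $\nu/\gamma$, and allow twice the learning rate. We also cover every $\beta_1<\sqrt{\beta_2}$, including the usual choice $(0.9,0.999)$, without shrinking the learning rate.

- The statement in [CTA] does not restrict $\beta_1$, although its proof does. We show that the unrestricted reading is false (Proposition 1). This example plays no part in the convergence proof.

**Related work on decentralized optimization.** The reading of decentralized gradient descent as gradient descent on a penalized loss appears in (Yuan et al., 2016). The reduction of DAG-Adam to Adam on that loss, and the passage to the network average through the consensus error, come from [CTA]. We keep both.

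**Related work on adaptive gradient methods.** The analysis in [CTA] follows (Zaheer et al., 2018), and Défossez et al. (2022) use a related decoupling. The two works closest to ours already avoid decoupling. Guo et al. (2021) expand the inner product in the descent inequality into three weighted squares. For $\beta_1=0$ our Lemma 1 is that known step with the weights retained. Barakat & Bianchi (2020) obtain an $O(1/T)+O(\sigma^2)$ bound for $\beta_1<\sqrt{\beta_2}$. We take from them the idea of adding the weighted squared momentum to the loss, and the comparison of consecutive scalings. What we add is a choice of square that handles the gradient, the momentum and the noise at once. Sec. 2 compares the arguments.

## 2 EXISTING PROOF STRUCTURES AND THEIR LIMITATIONS

**Problem.** A network of $n$ nodes seeks to minimize

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i}F(x;\xi_i),\qquad x\in\mathbb R^d. \tag{1}$$

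The law of $\xi_i$ may depend on $i$.

**Network weights and augmented loss.** Let $W\in\mathbb R^{n\times n}$ hold the communication weights, and put $\mathcal W=W\otimes I_d$. Stack the local models $x_i$ into $\mathbf x\in\mathbb R^{nd}$. For a learning rate $\gamma>0$ and a parameter $\nu>0$, the augmented loss is

$$\mathcal L(\mathbf x)=\sum_{i=1}^n f_i(x_i)+\frac{\nu}{2\gamma}\,\mathbf x^T(I-\mathcal W)\mathbf x. \tag{2}$$

As in [CTA], it is bounded below. We write $\Delta=\mathcal L(\mathbf x^{(0)})-\inf\mathcal L$.

**DAG-Adam.** Let $\nabla\widehat{\mathbf f}(\mathbf x^{(t)})$ stack the sampled gradients $\nabla F(x_i^{(t)};\xi_i^{(t)})$. Fix $\epsilon>0$ and $\beta_1,\beta_2\in[0,1)$. Starting from $\mathbf m^{(-1)}=\mathbf v^{(-1)}=0$, the method iterates

$$\begin{aligned}
\mathbf g^{(t)}&=\nabla\widehat{\mathbf f}(\mathbf x^{(t)})+\tfrac\nu\gamma(I-\mathcal W)\mathbf x^{(t)},\\
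\mathbf m^{(t)}&=\beta_1\mathbf m^{(t-1)}+(1-\beta_1)\mathbf g^{(t)},\\
\mathbf v^{(t)}&=\beta_2\mathbf v^{(t-1)}+(1-\beta_2)\mathbf g^{(t)}\odot\mathbf g^{(t)},\\
\mathbf x^{(t+1)}&=\mathbf x^{(t)}-\gamma D_t^{-1}\mathbf m^{(t)},\qquad D_t:=\operatorname{diag}\big(\sqrt{\mathbf v^{(t)}}\big)+\epsilon I.
\end{aligned}\tag{3}$$

**Assumptions.** These are the hypotheses of Theorem 1 of [CTA].

**A.1** [SMOOTHNESS] Every $\nabla f_i$ is $L$-Lipschitz.

**A.2** [GRADIENT NOISE] Samples are independent across nodes and iterations. At every $x$, the vector $\nabla F(x;\xi_i)-\nabla f_i(x)$ has mean zero and expected squared norm at most $\sigma^2$.

**A.3** [WEIGHT MATRIX] $W=W^T$, $W\mathbb 1=\mathbb 1$, and $\|W-\frac1n\mathbb 1\mathbb 1^T\|_2\le\rho<1$.

**A.4** [BOUNDED GRADIENT] $\|\nabla F(x;\xi_i)\|_\infty\le G$ always holds.

**A.5** [BOUNDED AUGMENTED GRADIENT] $\|\mathbf g^{(t)}\|_\infty\le G'$ for all $t$.

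In [CTA], A.5 is justified by assuming $\|\mathbf x^{(t)}\|\le C$ and $\nu<\kappa\gamma$, in which case $G'=G+2\kappa C$ is admissible.

**Notation.** We write $\mathbf h^{(t)}=\nabla\mathcal L(\mathbf x^{(t)})$ for the exact augmented gradient and $\mathbf e^{(t)}=\mathbf g^{(t)}-\mathbf h^{(t)}$ for the noise. The network average is $\bar x=\frac1n\sum_i x_i$, and $\bar{\mathbf x}=\mathbb 1\otimes\bar x$. The scaling defines $\langle\mathbf a,\mathbf b\rangle_t=\mathbf a^TD_t^{-1}\mathbf b$ and $\|\mathbf a\|_t^2=\langle\mathbf a,\mathbf a\rangle_t$. A norm without a subscript is Euclidean.

**The target statement.** Theorem 1 of [CTA] assumes, for some $\kappa>0$,

$$\gamma\le\frac{\epsilon-2\nu}{2L},\qquad \nu<\min\Big\{\frac\epsilon2,\kappa\gamma\Big\},\qquad 1-\beta_2\le\frac{\epsilon^2}{16(G+\kappa C)^2}. \tag{4}$$

With the expectations that appear in its proof, it concludes that

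$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\mathbf h^{(t)}\|^2=O\Big(\frac{\Delta}{\gamma T}\Big)+O(\sigma^2), \tag{5}$$

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x^{(t)})\|^2=O\Big(\frac{\Delta}{\gamma T}\Big)+O(\sigma^2)+O\Big(\frac{\gamma^2}{(1-\rho)^2\nu^2}\Big). \tag{6}$$

### 2.1 THE DECOUPLING STRUCTURE AND ITS LIMITATION

The proof in [CTA] replaces $D_t$ by a matrix that does not depend on the current sample, and then takes a conditional expectation. It bounds the replacement error by an estimate imported from (Zaheer et al., 2018). Absorbing that error is the reason for the last condition in (4). Momentum is not treated.

### 2.2 THE TRACKING STRUCTURE AND ITS LIMITATION

Guo et al. (2021) regard $\mathbf m^{(t)}$ as an estimate of $\mathbf h^{(t)}$, as do Zhu & Huang (2026) in a deterministic setting. A separate lemma must then control $\mathbf m^{(t)}-\mathbf h^{(t)}$. This route can reveal variance reduction. However, it requires a learning rate of order at most $1-\beta_1$, which (4) does not provide.

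### 2.3 THE ENERGY STRUCTURE AND ITS LIMITATION

Barakat & Bianchi (2020) first prove an energy inequality with a free parameter. They then tune that parameter, absorb the noise by a further Young inequality, and convert a bound on the momentum into a bound on the gradient. For $\beta_1=0$, their stochastic theorem needs an effective step below $1/(2L')$, where $L'$ is the smoothness constant of the loss. For the loss (2), this does not cover all of (4).

## 3 CONVERGENCE BY COMPLETING THE SQUARE

**The choice of square.** We compare $\mathbf m^{(t)}$ with $(1-\beta_1)\mathbf h^{(t)}$ rather than with $\mathbf h^{(t)}$. By (3),

$$\mathbf m^{(t)}-(1-\beta_1)\mathbf h^{(t)}=\beta_1\mathbf m^{(t-1)}+(1-\beta_1)\mathbf e^{(t)}. \tag{7}$$

The right side contains no difference of gradients, so there is nothing to track. Completing the square around the left side produces $\|\mathbf h^{(t)}\|_t^2$ directly, so there is nothing to convert. The calculation holds for every realization of the noise, so there is nothing to decouple.

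**Convergence Analysis.** This leads to the following theorem, proved in Appendix B.1.

**Theorem 1** *Let A.1–A.5 hold. Suppose that $\gamma L+2\nu\le\epsilon$ and that $\beta_1=p\sqrt{\beta_2}$ for some $p\in[0,1)$. Then, for every $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\mathbf h^{(t)}\|^2\le R_T:=(G'+\epsilon)\left(\frac{2\Delta}{(1-\beta_1)\gamma T}+\frac{n\sigma^2}{(1-p)\epsilon}\right), \tag{8}$$

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x^{(t)})\|^2\le\frac{2R_T}{n}+\frac{2dL^2(G+G')^2\gamma^2}{(1-\rho)^2\nu^2}. \tag{9}$$

**Remark 1** *The first condition in (4) implies $\gamma L+2\nu\le\epsilon$. Hence (8) and (9) give (5) and (6) throughout the range (4), and $p=0$ is the case proved in [CTA]. The factor $d$ comes only from the maximum norms in A.4 and A.5. It disappears if those bounds hold in the Euclidean norm at each node.*

**Remark 2** *For $\beta_1=0$, the appendix of [CTA] computes a finer coefficient of $\sigma^2$ than its theorem states. Appendix B.2 recovers that coefficient too, with no condition on $\beta_2$.*

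**The restriction on momentum.** Theorem 1 excludes positive $\beta_1\ge\sqrt{\beta_2}$. No proof can cover all of this remaining range, as the next result shows (the proof is in Appendix C).

**Proposition 1** *There are a convex problem with $d=1$ and $\sigma=0$, and parameters with $\beta_1,\beta_2\in(0,1)$, for which A.1–A.5, the bound $\|\mathbf x^{(t)}\|\le C$ and (4) all hold, but $\mathbf h^{(t)}\not\to0$. In particular, (5) fails for any constants independent of $T$.*

Fong & Yang (2026) found period-four orbits of Adam with $\beta_2\le\beta_1^2$ and $\epsilon=0$. Condition (4) rules out $\epsilon=0$, so a different example is needed here.

## 4 CONCLUSION AND FUTURE WORKS

The convergence theorem for DAG-Adam follows from a completed square, a telescoping sum and a pointwise consensus bound. The same argument handles every $\beta_1<\sqrt{\beta_2}$, and some restriction on $\beta_1$ is necessary. We have not determined the exact range of momentum for which (5) holds, or whether A.5 can be removed.

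## REFERENCES

[CTA] *Communicate Then Adapt: An Effective Decentralized Adaptive Method for Deep Training.* Manuscript.

A. Barakat and P. Bianchi. Convergence rates of a momentum algorithm with bounded adaptive step size for nonconvex optimization. *ACML*, 2020. arXiv:1911.07596.

A. Belotto da Silva and M. Gazeau. A general system of differential equations to model first-order adaptive algorithms. *JMLR*, 2020.

A. Défossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022. arXiv:2003.02395.

Y. Fong and H. Yang. Adam at the edge of stability: Adaptive feedback, provable oscillation, and gradient reversal. arXiv:2608.20638, 2026.

Z. Guo, Y. Xu, W. Yin, R. Jin, and T. Yang. A novel convergence analysis for algorithms of the Adam family. arXiv:2112.03459, 2021.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. arXiv:1412.6980, 2014.

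K. Yuan, Q. Ling, and W. Yin. On the convergence of decentralized gradient descent. *SIAM Journal on Optimization*, 2016.

M. Zaheer, S. Reddi, D. Sachan, S. Kale, and S. Kumar. Adaptive methods for nonconvex optimization. *NeurIPS*, 2018.

X. Zhu and Z. Huang. Proximal Adam algorithm for nonsmooth composite optimization and linear convergence under proximal PL geometry. arXiv:2611.17727, 2026.

## A PRELIMINARIES

**Weighted norm inequalities.** Entrywise, $\mathbf v^{(t)}\ge\beta_2\mathbf v^{(t-1)}\ge0$. Thus $D_t\succeq\epsilon I$ and $D_t\succeq\sqrt{\beta_2}D_{t-1}$. These matrices are diagonal, so every vector $\mathbf a$ satisfies

$$\epsilon\|D_t^{-1}\mathbf a\|^2\le\|\mathbf a\|_t^2\le\frac{\|\mathbf a\|^2}{\epsilon},\qquad \sqrt{\beta_2}\,\|\mathbf a\|_t^2\le\|\mathbf a\|_{t-1}^2. \tag{10}$$

**Smoothness.** The gradient of $\mathcal L$ is Lipschitz with constant $L'=L+\frac\nu\gamma\|I-W\|_2$. By A.3, $\|I-W\|_2\le2$. The condition $\gamma L+2\nu\le\epsilon$ therefore gives $\theta:=\gamma L'/\epsilon\le1$. Write $\mathcal L_t=\mathcal L(\mathbf x^{(t)})$. The quadratic upper bound for $\mathcal L$ and (10) yield

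$$\frac2\gamma(\mathcal L_t-\mathcal L_{t+1})\ge2\langle\mathbf h^{(t)},\mathbf m^{(t)}\rangle_t-\gamma L'\|D_t^{-1}\mathbf m^{(t)}\|^2\ge2\langle\mathbf h^{(t)},\mathbf m^{(t)}\rangle_t-\theta\|\mathbf m^{(t)}\|_t^2. \tag{11}$$

## B CONVERGENCE ANALYSIS

### B.1 CONVERGENCE PROOF OF DAG-ADAM

**Proof idea.** Lemma 1 completes the square (7) inside (11). Lemma 2 reads the consensus error off the definition of $\mathbf g^{(t)}$. Expectations enter only at the end.

**Lemma 1 (Pathwise bound on the augmented gradient)** *Under A.1, A.3 and the parameter conditions of Theorem 1, every sample path satisfies*

$$\sum_{t=0}^{T-1}\|\mathbf h^{(t)}\|_t^2\le\frac{2\Delta}{(1-\beta_1)\gamma}+\frac1{1-p}\sum_{t=0}^{T-1}\|\mathbf e^{(t)}\|_t^2. \tag{12}$$

**Proof.** Let $b=1-\beta_1$. Multiply (11) by $b$, use $\theta\le1$, and complete the square:

$$\frac{2b}\gamma(\mathcal L_t-\mathcal L_{t+1})\ge b^2\|\mathbf h^{(t)}\|_t^2+\beta_1\|\mathbf m^{(t)}\|_t^2-\|\mathbf m^{(t)}-b\mathbf h^{(t)}\|_t^2. \tag{13}$$

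By (7), the last vector is the convex combination of $\sqrt{\beta_2}\,\mathbf m^{(t-1)}$ and $\frac b{1-p}\mathbf e^{(t)}$ with weights $p$ and $1-p$. Convexity and (10) give

$$\|\mathbf m^{(t)}-b\mathbf h^{(t)}\|_t^2\le p\beta_2\|\mathbf m^{(t-1)}\|_t^2+\frac{b^2\|\mathbf e^{(t)}\|_t^2}{1-p}\le\beta_1\|\mathbf m^{(t-1)}\|_{t-1}^2+\frac{b^2\|\mathbf e^{(t)}\|_t^2}{1-p}. \tag{14}$$

Insert (14) into (13) and sum over $t$. The left side sums to at most $2b\Delta/\gamma$. Since $\mathbf m^{(-1)}=0$, the momentum terms telescope to $\beta_1\|\mathbf m^{(T-1)}\|_{T-1}^2\ge0$. Dividing by $b^2$ gives (12). ∎

**Lemma 2 (Pointwise consensus bound)** *Under A.3–A.5, every iterate satisfies*

$$\|\mathbf x^{(t)}-\bar{\mathbf x}^{(t)}\|\le\frac{\gamma\sqrt{nd}\,(G+G')}{(1-\rho)\nu}. \tag{15}$$

**Proof.** We omit the index $t$. By A.3, the vector $\mathcal W\mathbf x-\bar{\mathbf x}=\big((W-\frac1n\mathbb 1\mathbb 1^T)\otimes I_d\big)(\mathbf x-\bar{\mathbf x})$ has norm at most $\rho\|\mathbf x-\bar{\mathbf x}\|$. The triangle inequality and the first line of (3) give

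$$(1-\rho)\|\mathbf x-\bar{\mathbf x}\|\le\|(I-\mathcal W)\mathbf x\|=\frac\gamma\nu\|\mathbf g-\nabla\widehat{\mathbf f}(\mathbf x)\|\le\frac\gamma\nu\sqrt{nd}\,(G'+G).\qquad∎$$

**Proof of Theorem 1.** By A.5 and induction, the entries of $\mathbf v^{(t)}$ are at most $G'^2$. Hence $\|\mathbf h^{(t)}\|^2\le(G'+\epsilon)\|\mathbf h^{(t)}\|_t^2$. By (10) and A.2, $\mathbb E\|\mathbf e^{(t)}\|_t^2\le n\sigma^2/\epsilon$. Taking expectations in (12) proves (8).

Since $\mathbb 1^T(I-W)=0$, the $n$ blocks of $\mathbf h^{(t)}$ sum to $\sum_i\nabla f_i(x_i^{(t)})$. Therefore

$$\|\nabla f(\bar x^{(t)})\|^2=\Big\|\frac1n\sum_{i=1}^n\big(h_i^{(t)}+\nabla f_i(\bar x^{(t)})-\nabla f_i(x_i^{(t)})\big)\Big\|^2\le\frac2n\|\mathbf h^{(t)}\|^2+\frac{2L^2}n\|\mathbf x^{(t)}-\bar{\mathbf x}^{(t)}\|^2.$$

Averaging over $t$, taking expectations, and inserting (8) and (15) proves (9). ∎

### B.2 THE FINER NOISE COEFFICIENT WITHOUT MOMENTUM

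This subsection only justifies Remark 2. For $\beta_1=0$ we have $\mathbf m^{(t)}=\mathbf h^{(t)}+\mathbf e^{(t)}$, so (11) and $\theta\le1$ give

$$\frac2\gamma(\mathcal L_t-\mathcal L_{t+1})\ge\|\mathbf h^{(t)}\|_t^2+2(1-\theta)\langle\mathbf h^{(t)},\mathbf e^{(t)}\rangle_t-\theta\|\mathbf e^{(t)}\|_t^2.$$

Let $\widetilde D_t$ be $D_t$ computed with $\mathbf h^{(t)}$ in place of $\mathbf g^{(t)}$. It is determined by the past, so $(\mathbf h^{(t)})^T\widetilde D_t^{-1}\mathbf e^{(t)}$ has mean zero.

For $v\ge0$, the map $y\mapsto(\sqrt{\beta_2v+(1-\beta_2)y^2}+\epsilon)^{-1}$ is Lipschitz with constant $\sqrt{1-\beta_2}/\epsilon^2$. The $k$-th diagonal entries of $D_t^{-1}$ and $\widetilde D_t^{-1}$ thus differ by at most $\sqrt{1-\beta_2}\,|[\mathbf e^{(t)}]_k|/\epsilon^2$. Also $\|\mathbf h^{(t)}\|_\infty\le G'$, because $\mathbf h^{(t)}$ is the conditional mean of $\mathbf g^{(t)}$. It follows that

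$$\big|\mathbb E\langle\mathbf h^{(t)},\mathbf e^{(t)}\rangle_t\big|\le\frac{G'\sqrt{1-\beta_2}}{\epsilon^2}\,n\sigma^2.$$

Summing over $t$ as before, we may replace $R_T$ in (8) and (9) by

$$2(G'+\epsilon)\left(\frac\Delta{\gamma T}+\Big(\frac{G'\sqrt{1-\beta_2}}{\epsilon^2}+\frac{\gamma L'}{2\epsilon^2}\Big)n\sigma^2\right).$$

This is the expression in (123) of [CTA], with $G'$ in place of $\sqrt{\beta_2}G'$ in the leading factor.

## C MORE DISCUSSION ON THE HYPER-PARAMETER $\beta_1$

The example uses a continuous-time limit of Adam, a standard device (see Belotto da Silva & Gazeau, 2020). We choose a scaling in which friction vanishes, so that the lag of the second moment can only add energy.

**Proof of Proposition 1.** Take any $W$ satisfying A.3. Give every node the Huber loss $\phi$, defined by $\phi(0)=0$ and $\phi'(x)=\max\{-1,\min\{1,x\}\}$, with exact gradients. Thus $L=G=1$ and $\sigma=0$. For $0<\delta\le1/4$, set

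$$\gamma=1,\qquad\epsilon=3,\qquad\beta_1=1-\delta^2,\qquad\beta_2=1-\delta,\qquad x_i^{(0)}=1.$$

All nodes stay equal, so the consensus term vanishes and the trajectory does not depend on $\nu$. Denote the common scalar variables by $x_t,m_t,v_t$ and $g_t=\phi'(x_t)$. Then $|g_t|\le1$, $|m_t|\le1$ and $0\le v_t\le1$.

**The hypotheses hold.** Each step has length at most $1/3$. Choose $N$ with $\beta_1^N<1/2$. After $N$ or more consecutive iterates in $[1,\infty)$, the momentum is at least $1-2\beta_1^N>0$, so the next step goes left. The symmetric statement holds on $(-\infty,-1]$. Hence $\|\mathbf x^{(t)}\|\le C:=\sqrt n\,(1+N/3)$. With $\kappa=1/(2C)$ and $\nu=\kappa/2$, all three conditions in (4) hold.

**A limiting trajectory.** Suppose that $\lim_{t\to\infty}g_t=0$ for each $\delta$ in some sequence tending to $0$. Put $y_t=m_t/\delta$ and $z_t=(x_t,y_{t-1},v_{t-1})$. For each such $\delta$ we have $z_t\to0$, and (3) reads

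$$x_{t+1}-x_t=-\frac{\delta y_t}{3+\sqrt{v_t}},\qquad y_t-y_{t-1}=\delta(g_t-m_{t-1}),\qquad v_t-v_{t-1}=\delta(g_t^2-v_{t-1}). \tag{16}$$

Define

$$E(x,y,v)=y^2+x^2(3+\sqrt v)-\tfrac13v^{3/2},\qquad K=\{E\le1,\ 0\le v\le1\}.$$

On $K$ we have $y^2+3x^2\le4/3$. So $K$ is compact, and $\phi'(x)=x$ on it.

Since $E(z_0)=3$ and $z_t\to0$, there is a last index $\tau$ with $E(z_\tau)>1$. For $t\ge\tau$ we have $z_{t+1}\in K$, so by (16) each coordinate of $z_{t+1}-z_t$ is at most $2\delta$ in absolute value.

Place $z_{\tau+k}$ at time $k\delta$ and interpolate linearly. These curves are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges uniformly on $[0,1]$ as $\delta\to0$. The limit $z(s)=(x(s),y(s),v(s))$ lies in $K$ and has $E(z(0))=1$. Sum (16) and pass to the limit in the Riemann sums, noting that $m_{t-1}=\delta y_{t-1}\to0$ uniformly for $t\ge\tau$. This gives

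$$\dot x=-\frac y{3+\sqrt v},\qquad\dot y=x,\qquad\dot v=x^2-v. \tag{17}$$

**The contradiction.** By (17), $v(s)=e^{-s}v(0)+\int_0^se^{r-s}x(r)^2\,dr$. If this vanished at some $s>0$, then $v(0)=0$ and $x\equiv0$ on $[0,s]$. That would force $y(0)=0$, contradicting $E(z(0))=1$. Hence $v>0$ on $(0,1]$, where differentiation gives

$$\frac d{ds}E(z(s))=\frac{(x^2-v)^2}{2\sqrt v}\ge0.$$

Since $E$ starts at $1$ and never exceeds $1$, we obtain $x^2=v$ throughout. By (17), $v$ is then constant, and so is $x$ by continuity. It follows that $y=0$, then $x=\dot y=0$, and finally $v=0$. This is a contradiction.

Thus $g_t\not\to0$ for every sufficiently small $\delta$. Consequently $\sum_t\|\mathbf h^{(t)}\|^2=n\sum_tg_t^2=\infty$, whereas (5) with $\sigma=0$ would make this sum finite. ∎
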